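\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\cH}{\mathbf H}
\newcommand{\cT}{\mathbf T}
\newcommand{\cR}{\mathbf R}
\newcommand{\cK}{\mathbf K}

\title[Local asymptotic normality in the zone of moderate deviations]{Necessary and Sufficient Conditions for Local Asymptotic Normality in the Zone of Moderate Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For an experiment with finite Fisher information, a necessary and sufficient condition is found for the quadratic approximation of the log-likelihood ratio to hold, at a given moderate deviation scale, with superexponentially small error probability. The approximation holds at all scales if and only if the R\'enyi divergences of all orders are locally of quadratic size. The moderate deviation principle for maximum likelihood estimators, Bayesian estimators and the posterior measure is proved under this condition. When only the orders below $r$, $1<r<\infty$, are controlled, the exact worst-case exponents are found for the maximum likelihood estimator and for the posterior mean.
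\end{abstract}

\subjclass[2020]{62F12, 60F10, 62F15}
\keywords{moderate deviations, local asymptotic normality, R\'enyi divergence, maximum likelihood estimator, Bayes estimator}

\maketitle
\tableofcontents

\section{Introduction}

A confidence set of high level, or a test of small size, relies on the normal approximation far in the tails of a statistic. In the zone of the central limit theorem, finite Fisher information is enough for the quadratic approximation of the log-likelihood ratio. We ask what exactly must be added to it in the zone of moderate deviations, and how much estimators can lose when the additional condition holds only in part.

Moderate deviations of maximum likelihood estimators have been studied under various sufficient conditions \cite{Arc,Gao,IR,IK,Rad}. Exponential bounds of the right order can be found in \cite{GS,IH}. The closest work is that of Ermakov \cite{E26}. Using an expansion based on the Hellinger distance, he proved a moderate deviation version of local asymptotic normality. From it he derived the large deviation principle for maximum likelihood estimators, Bayesian estimators and the posterior measure. For deviations of size $u_n$, he requires bounded moments of the likelihood ratio of order $c|\log u_n|$. Alternatively, he requires moments of growing order together with power rates in the definition of Fisher information. Inglot \cite{Ing} showed that the moderate deviation theorem for the Neyman--Pearson statistic can fail for square integrable local alternatives. For sums of independent identically distributed variables, necessary and sufficient tail conditions are known \cite{EL,Led}, and our criterion is in their spirit.

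We obtain:
\begin{itemize}
\item a necessary and sufficient condition, at each scale $u_n$, for the approximation in Theorem 3.1 of \cite{E26}, and its form in terms of R\'enyi divergences when all scales are considered;
\item the large deviation principles of \cite{E26} under this condition, with converse statements for the maximal likelihood ratio and for the posterior density;
\item the exact worst-case exponents of the maximum likelihood estimator and of the posterior mean when only R\'enyi divergences of orders below $r\in(1,\infty)$ are controlled.
\end{itemize}
The new condition is strictly weaker than both sets of conditions in \cite{E26}, and the measures need not have a common support.

Section 2 contains the conditions and compares them with the earlier ones. The results are stated in Section 3 and proved in Sections 4--8.

Positive constants are denoted by $c$ and $C$, and the open ball with centre $x$ and radius $\delta$ by $B(x,\delta)$. We write $E[Y;A]$ for $E[Y1(A)]$. Inequalities involving $n$ are asserted for all sufficiently large $n$.

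\section{Setting of the Problem. Conditions}

Let $X_1,\dots,X_n$ be independent observations with law $P_\theta$, where $\theta$ belongs to a bounded open set $\Theta\subset\R^d$. The laws have jointly measurable densities $f_\theta(x)$ with respect to a measure $\nu$. Put
\[
\xi_{\theta,\theta'}=\log(f_{\theta'}/f_\theta),\qquad H(\theta,\theta')=\|f_\theta^{1/2}-f_{\theta'}^{1/2}\|_2,
\]
where $\|\cdot\|_2$ is the norm of $L_2(\nu)$. The value $\xi_{\theta,\theta'}=-\infty$ is allowed. The R\'enyi divergence of order $p>1$ is
\[
D_p(\theta,\theta')=(p-1)^{-1}\log E_\theta e^{-(p-1)\xi_{\theta,\theta'}}.
\]
Throughout, the Fisher information at a fixed point $\theta_0\in\Theta$ is finite and nonsingular:
\begin{equation}\label{dqm}
\|f_{\theta_0+h}^{1/2}-f_{\theta_0}^{1/2}-\tfrac12h^T\varphi f_{\theta_0}^{1/2}\|_2^2=o(|h|^2),\qquad I=E_{\theta_0}\varphi\varphi^T>0.
\end{equation}

A \emph{scale} is a sequence $u_n>0$ with $u_n\to0$ and $v_n=nu_n^2\to\infty$. Let $\Theta_n(C)=\{\theta:|\theta-\theta_0|\le Cu_n\}$. Fix any $\varepsilon_0>0$ and put $\varphi_n=\varphi1(u_n|\varphi|<\varepsilon_0)$.

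The first condition is contained in condition A0 of \cite{E26}.

\smallskip
$\cH$. We have $H(\theta,\theta')\le C|\theta-\theta'|$ on $\Theta$, and $\inf_{|\theta-\theta_0|\ge\delta}H(\theta_0,\theta)>0$ for every $\delta>0$.
\smallskip

The next two conditions depend on $r\in(1,\infty]$. The first refers to a given scale, and the second does not.

\smallskip
$\cT_r$. For all $C>0$, $0<\lambda<r-1$ and $n>n_0(C,\lambda)$,
\begin{equation}\label{tail}
P_\theta(\xi_{\theta,\theta'}<-x)\le u_n^2e^{-\lambda x},\qquad \theta,\theta'\in\Theta_n(C),\quad 1\le x\le Cv_n.
\end{equation}

$\cR_r$. For every $p\in(1,r)$, the supremum of $D_p(\theta,\theta')$ over $\theta,\theta'\in B(\theta_0,u)$ is $O(u^2)$ as $u\to0$.
\smallskip

The last condition, in which $\beta\ge2$, is used only when a supremum over the parameter is taken.

\smallskip
$\cK_\beta$. The densities are continuous in $\theta$, and for some $m\ge\beta$, uniformly in $\theta,\theta'\in\Theta$,
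\begin{equation}\label{kol}
nE_\theta\min(1,|\xi_{\theta,\theta'}|^m)\le e^{o(v_n)}(|\theta-\theta'|/u_n)^\beta.
\end{equation}

We say that $\cK_\beta$ holds \emph{locally} if \eqref{kol} is required only on each $\Theta_n(C)$. Condition $\cH$ gives \eqref{kol} with $m=\beta=2$. So for $d=1$ and continuous densities, the assumption ``$\cK_\beta$ with some $\beta>d$'' follows from $\cH$.

We recall the relevant conditions of \cite{E26}, where the measures are mutually absolutely continuous.
\begin{itemize}
\item B1: on each $\Theta_n(C)$, $E_\theta[e^{\gamma_n\xi_{\theta,\theta'}};|\xi_{\theta,\theta'}|>\varepsilon]=O(1)$ for some $\varepsilon>0$ and $\gamma_n\to\infty$. B2 is the same with $\gamma_n>c|\log u_n|$.
\item C1 requires that, for some $\gamma>0$, the remainder in \eqref{dqm} be $O(|h|^{2+\gamma})$ and $E_{\theta_0}|\varphi|^{2+\gamma}<\infty$.
\item D: $\Theta$ is convex and $\sup_\theta E_\theta|\nabla\log f_\theta|^\beta<\infty$, with $\beta>d$.
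\item E, in the form used in the proofs there: near $\theta_0$, with $\beta_1,\beta>d$,
\[
E_\theta|\xi_{\theta,\theta'}-(\theta'-\theta)^T\varphi_n|^{\beta_1}\le C|\theta'-\theta|^{\beta}.
\]
\end{itemize}
The theorems of \cite{E26} assume either B2, or B1 with C1 and two further conditions C0 and C2.

\begin{proposition}\label{compare}
\textup{(a)} $\cT_r$ holds for every scale if and only if $\cR_r$ holds.

\textup{(b)} B2 implies $\cT_\infty$. So do B1 and C1 together.

\textup{(c)} For any exponent $\beta\ge2$, D implies $\cK_\beta$, and E implies $\cK_\beta$ locally.
\end{proposition}

The implications in (b) cannot be reversed. Let $\Theta$ be a short interval, and let an observation consist of a label $(j,k)\in\mathbb N^2$ and an angle $y$. The label has probability proportional to $4^{-j}j^{-2}e^{-k^2}$, and the angle has conditional density proportional to $\exp\{k\cos(y-2^j\theta)\}$. Given the label, $E_\theta e^{-(p-1)\xi_{\theta,\theta+h}}\le1+e^{C_pk}4^jh^2$. Summation gives $\cR_\infty$. The score has no moment of order above two, so C1 fails. For $h=\pi2^{-j}\asymp u_n$ and each fixed $k$ we have $P_\theta(\xi_{\theta,\theta+h}>k)\ge c_ku_n^3$, so B2 fails at every scale.

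Condition $\cT_\infty$ may also hold in a part of the zone only. For shifts of the gamma density with shape $\alpha>2$, the probability $P_\theta(\xi_{\theta,\theta+h}<-x)$ has order $\max(h,0)^\alpha$ for small $h$, uniformly in $x\ge1$. Here $\cT_\infty$ holds exactly when $nu_n^2=o(\log n)$.

\section{Main Results}

\subsection{Criterion of local asymptotic normality}

Let the true parameter be a \emph{local sequence} $\theta_n=\theta_0+O(u_n)$. We use the coordinate $t$ defined by $\theta=\theta_n+u_nI^{-1/2}t$. Put
\begin{gather*}
Z_n(t)=\prod_{i=1}^n\frac{f_{\theta_n+u_nI^{-1/2}t}(X_i)}{f_{\theta_n}(X_i)},\qquad
S_n=\frac{I^{-1/2}}{nu_n}\sum_{i=1}^n\bigl(\varphi_n(X_i)-I(\theta_n-\theta_0)\bigr),\\
\Delta_n(t)=v_n^{-1}\log Z_n(t)-t^TS_n+\tfrac12|t|^2.
\end{gather*}
Thus $v_n\Delta_n(t)$ is the remainder in Theorem 3.1 of \cite{E26}, with the score taken at $\theta_0$.

A sequence of numbers is \emph{superexponentially small} if it is $O(e^{-Lv_n})$ for every $L$. Random variables $Y_n$ are \emph{negligible} if $P_{\theta_n}(|Y_n|>\delta)$ is superexponentially small for every $\delta>0$. Equivalently, $P_{\theta_n}(|Y_n|>\omega_{1n})\le e^{-v_n/\omega_{2n}}$ for some positive $\omega_{1n},\omega_{2n}\to0$, which is the form used in \cite{E26}.

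\begin{theorem}\label{lan}
\textup{(a)} The variables $\Delta_n(t_n)$ are negligible for all local sequences $\theta_n$ and all bounded sequences $t_n$ if and only if $\cT_\infty$ holds. This is so at every scale if and only if $\cR_\infty$ holds.

\textup{(b)} Assume $\cH$, and let $\cK_\beta$ hold locally with some $\beta>d$. Then $\sup_{|t|\le C}|\Delta_n(t)|$ is negligible for all $C$ and all local sequences if and only if $\cT_\infty$ holds.
\end{theorem}

Since the sequences are arbitrary, the estimates are uniform over $\theta_n\in\Theta_n(C)$.

\subsection{Maximum likelihood estimator}

Let $\hat t_n$ be the coordinate of a measurable estimator that maximizes the likelihood whenever the maximum over $\Theta$ is attained.

\begin{theorem}\label{mle}
Assume $\cH$ and $\cK_\beta$ with some $\beta>d$.

\textup{(a)} Under $\cT_\infty$, for every local sequence the variables
\begin{equation}\label{three}
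\hat t_n-S_n,\qquad v_n^{-1}\log Z_n(\hat t_n)-\tfrac12|S_n|^2,\qquad v_n^{-1}\log Z_n(\hat t_n)-\tfrac12|\hat t_n|^2
\end{equation}
are negligible. For every open $\Omega\subset\R^d$,
\begin{equation}\label{mdp}
\lim_{n\to\infty}v_n^{-1}\log P_{\theta_n}(\hat t_n\in\Omega)=-\tfrac12\inf_{x\in\Omega}|x|^2.
\end{equation}

\textup{(b)} Let the measures be mutually absolutely continuous. The second variable in \eqref{three} is negligible for all scales and all local sequences if and only if $\cR_\infty$ holds.
\end{theorem}

For $1<r<\infty$ put $q=r-(r-1)d/\beta$ and
\[
\kappa_{ML}=\min_{0\le z\le1}\max\Bigl\{q(1-z)^2,\ z^2+\frac{r-1}{r}\,q(1-z)^2\Bigr\}.
\]
If $(r-1)^2q\ge r$, this equals $(r-1)q/(r+(r-1)q)$. Otherwise it equals $qr/(\sqrt q+\sqrt r)^2$.

\begin{theorem}\label{mler}
Assume $\cH$, $\cK_\beta$ with $\beta>d$, and $\cT_r$ with $1<r<\infty$. For every local sequence and every $y>0$,
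\[
\limsup_{n\to\infty}v_n^{-1}\log P_{\theta_n}(|\hat t_n|\ge y)\le-\tfrac12\kappa_{ML}\,y^2.
\]
\end{theorem}

\subsection{Bayesian estimator and posterior measure}

Let the prior density $\pi$ be continuous, bounded and positive on $\Theta$. Denote by $Q_n$, $\pi_n$ and $\bar t_n$ the posterior measure, density and mean in the coordinate $t$.

Let $\tilde t_n$ be the coordinate of a Bayesian estimator for the loss $l(\|\theta-\theta'\|)$. Here $\|\cdot\|$ is any norm, $l\ge0$ is nondecreasing, and for some $p>0$
\begin{equation}\label{loss}
l(ax)\le Ca^pl(x),\qquad l(2x)\ge(1+c)l(x)>0\qquad(a>1,\ x>0).
\end{equation}
This class contains the loss functions of \cite{E26}.

\begin{theorem}\label{bayes}
Assume $\cH$.

\textup{(a)} Under $\cT_\infty$, for every local sequence $\tilde t_n-S_n$ is negligible. Relation \eqref{mdp} holds for the events $\{\tilde t_n\in\Omega\}$ and $\{Q_n(\Omega)>c\}$, $0<c<1$. If $\cK_\beta$ also holds locally with $\beta>d$, then all the variables \eqref{three}, with $\tilde t_n$ in place of $\hat t_n$, are negligible.

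\textup{(b)} The variables $v_n^{-1}\log\pi_n(t_n)+\frac12|t_n-S_n|^2$ are negligible for all local sequences and all bounded $t_n$ if and only if $\cT_\infty$ holds.
\end{theorem}

For $1<r<\infty$ put
\[
\kappa_B=\min_{0\le z\le1}\max\Bigl\{z^2+(r-1)(1-z)^2,\ \frac{dz^2+2r(1-z)^2}{d+2}\Bigr\}.
\]

\begin{theorem}\label{bayesr}
Assume $\cH$ and $\cT_r$ with $1<r<\infty$. For every local sequence, $y>0$ and $0<c<1$, both $P_{\theta_n}(|\bar t_n|\ge y)$ and $P_{\theta_n}(Q_n(|t|\ge y)>c)$ are at most $\exp\{-\frac12\kappa_By^2v_n+o(v_n)\}$.
\end{theorem}

For $r\ge2$ the minimum defining $\kappa_B$ is attained at $z=1-1/r$, and
\[
\kappa_{ML}<\kappa_B=1-1/r.
\]
For example, $d=1$, $\beta=2$ and $r=3$ give $\kappa_{ML}=4/7$ and $\kappa_B=2/3$.

\subsection{Sharpness of the constants and conditions}

\begin{theorem}\label{sharp}
Let $\Theta=B(0,1)\subset\R^d$ and $\theta_n=\theta_0=0$. In each case below there is an experiment satisfying $\cH$, with positive densities analytic in $\theta$ and continuous nonsingular Fisher information, that has the stated properties at every scale with $v_n/\log n\to\infty$.

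\textup{(a)} Given $1<r<\infty$ and $\beta\ge2$ with $\beta>d$: we have $D_r(\theta,\theta')\le C|\theta-\theta'|^2$, condition $\cK_\beta$ holds, and for every open $\Omega$
\[
\lim_{n\to\infty}v_n^{-1}\log P_{\theta_0}(\hat t_n\in\Omega)=-\tfrac12\kappa_{ML}\inf_{x\in\Omega}|x|^2.
\]

\textup{(b)} Given $1<r<\infty$: we have $D_r(\theta,\theta')\le C|\theta-\theta'|^2$, and the same relation holds with $\kappa_B$ for the events $\{\bar t_n\in\Omega\}$ and $\{Q_n(\Omega)>c\}$, $0<c<1$.

\textup{(c)} Given $d\ge2$: conditions $\cR_\infty$ and $\cK_d$ hold, but $\sup_{|t|\le C}|\Delta_n(t)|$ is not negligible for some $C$.
\end{theorem}

Thus the constants in Theorems \ref{mler} and \ref{bayesr} are exact, and the restriction $\beta>d$ in Theorem \ref{lan}(b) cannot be relaxed. We do not claim that $\cT_\infty$ is necessary for \eqref{mdp} alone in each particular model. Since $\kappa_{ML},\kappa_B<1$, however, no finite $r$ can replace $r=\infty$ in Theorems \ref{mle}(a) and \ref{bayes}(a).

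\section{Proof of Theorem \ref{lan}}

By a linear change of the parameter we take $I$ to be the identity. We omit the index $n$ in $u,v,S,Z,\Delta,Q$ and in the estimators. The symbols $P,E$ refer to one observation under $\theta_n$. The symbols $\PP_t,\EE_t,\mathbf f_t$ denote the law, expectation and density of the sample under $\theta_n+ut$, and $\PP=\PP_0$, $\EE=\EE_0$.

The lemmas are proved for arbitrary local sequences and arbitrary bounded sequences of the other arguments. They are therefore uniform on bounded sets. In particular, we may move the origin to a bounded point $t$. This replaces $S$ by $S-t$ and $\Delta(\cdot)$ by $\Delta(t+\cdot)-\Delta(t)$. We also have $\EE[Z(t)Y]\le\EE_tY$ for $Y\ge0$, and
\begin{equation}\label{square}
v^{-1}\log Z(t)=\tfrac12|S|^2-\tfrac12|t-S|^2+\Delta(t).
\end{equation}

\subsection{Proof of part (a)}

For bounded $t$ put
\[
\xi=\xi_{\theta_n,\theta_n+ut},\qquad G=\{|\xi|\le1\},\qquad \phi=\varphi_n-(\theta_n-\theta_0).
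\]
Then $vS=u\sum_i\phi(X_i)$. The first lemma is Le Cam's Hellinger expansion, truncated as in \cite{E03,E26}.

\begin{lemma}\label{expand}
We have $P(G^c)=o(u^2)$ and
\begin{equation}\label{decomp}
\Delta(t)=v^{-1}\sum_{i=1}^n\xi(X_i)1(X_i\notin G)+N,
\end{equation}
where $N$ is negligible. For bounded $z$,
\begin{equation}\label{mgf}
Ee^{uz^T\phi}=1+\tfrac12u^2|z|^2+o(u^2).
\end{equation}
\end{lemma}

\begin{proof}
Write $\psi_\theta=f_\theta^{1/2}$. The functions $u\varphi_n$ are uniformly bounded and tend to zero pointwise. By \eqref{dqm} and dominated convergence, $\|\varphi_n(\psi_{\theta_n}-\psi_{\theta_0})\|_2\to0$. Hence
\[
E\varphi_n-E_{\theta_0}\varphi_n=\int\varphi_n(\psi_{\theta_n}+\psi_{\theta_0})(\psi_{\theta_n}-\psi_{\theta_0})\,d\nu=\theta_n-\theta_0+o(u).
\]
Since $\varphi$ is centred and square integrable, $E_{\theta_0}\varphi_n=o(u)$. Thus
\begin{equation}\label{phi}
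u|\phi|\le C,\qquad \|\phi\psi_{\theta_n}-\varphi\psi_{\theta_0}\|_2\to0,\qquad E\phi=o(u).
\end{equation}

Let $\eta=e^{\xi/2}-1$. From \eqref{dqm}, \eqref{phi} and $2E\eta=-H^2(\theta_n,\theta_n+ut)$ we get
\begin{gather*}
E(2\eta-ut^T\phi)^2=o(u^2),\\
E\eta^2=\tfrac14u^2|t|^2+o(u^2),\qquad 2E\eta=-\tfrac14u^2|t|^2+o(u^2).
\end{gather*}
If $P(A_n)\to0$, then $P_{\theta_0}(A_n)\to0$, so $E[|\phi|^2;A_n]\to0$ and $E[\eta^2;A_n]=o(u^2)$. By Chebyshev's inequality this applies to $A_n=\{|\eta|+u|\phi|>\delta\}$ for every $\delta>0$. We obtain $P(G^c)=o(u^2)$ and, by Taylor's formula, \eqref{mgf}.

Finally,
\[
|\xi1_G-2\eta+\eta^2|\le C\eta^2\min(1,|\eta|),\qquad |\xi1_G-2\eta|\le C|\eta|\min(1,|\eta|).
\]
So the uniformly bounded variable $\zeta=\xi1_G-ut^T\phi+u^2|t|^2/2$ satisfies $E\zeta=o(u^2)$ and $E\zeta^2=o(u^2)$. Hence $Ee^{\lambda\zeta}=1+o(u^2)$ for every real $\lambda$. By Chernoff's bound, $N=v^{-1}\sum_i\zeta(X_i)$ is negligible.
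\end{proof}

By \eqref{mgf} and the G\"artner--Ellis theorem \cite{DZ}, $S$ satisfies the large deviation principle with speed $v$ and rate $|z|^2/2$. As in \cite{E25}, we may also condition on $G$. Relation \eqref{mgf} remains true under $P(\cdot\mid G)$, and $P(G)^n=e^{-o(v)}$. With \eqref{decomp} this gives, for fixed $z$ and $\delta>0$,
\begin{equation}\label{lower}
\PP\bigl(S\in B(z,\delta),\ |\Delta(t)|\le\delta\bigr)\ge e^{-v|z|^2/2-o(v)}.
\end{equation}

\begin{lemma}\label{cost}
Assume $\cT_r$ and let $0<\lambda<r-1$. For bounded $z$, $t$ and $y\ge0$,
\[
\EE[e^{vz^TS};|\Delta(t)|\ge y]\le\exp\{v(\tfrac12|z|^2-\lambda y+o(1))\}.
\]
\end{lemma}

\begin{proof}
Take a constant $C\ge y$ and $\lambda'\in(\lambda,r-1)$. Since $P_\theta(\xi_{\theta,\theta'}>x)\le P_{\theta'}(\xi_{\theta',\theta}<-x)$, we have $P(|\xi|>x)\le2u^2e^{-\lambda'x}$ for $1\le x\le Cv$.

Put $J=\min(|\xi|1_{G^c},Cv)$. Then also $P(J>x)\le P(G^c)=o(u^2)$, and dominated convergence gives
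\[
Ee^{\lambda J}-1=\int_0^{Cv}\lambda e^{\lambda x}P(J>x)\,dx=o(u^2).
\]
As $u\phi$ is bounded, $Ee^{uz^T\phi+\lambda J}=1+u^2|z|^2/2+o(u^2)$.

If $|\Delta(t)|\ge y$, then $|N|>\delta$ or $\sum_iJ(X_i)\ge(y-\delta)v$. The contribution of the first event is superexponentially small by the Cauchy--Schwarz inequality. That of the second is at most $e^{-\lambda(y-\delta)v}(Ee^{uz^T\phi+\lambda J})^n$. Let $\delta\to0$.
\end{proof}

\begin{lemma}\label{nec}
Fix a sign $\pm$. Suppose that along a subsequence $P(\pm\xi>x_n)>u^2e^{-\lambda x_n}$, where $1\le x_n\le Cv$. Then for every $y>0$, along this subsequence,
\[
\PP(|S|\le1,\ \pm\Delta(t)\ge y)\ge e^{-C(y)v}.
\]
\end{lemma}

\begin{proof}
Since $P(G^c)=o(u^2)$, we have $x_n\to\infty$. Put $k=\lceil(y+1)v/x_n\rceil$. Then $k=o(v)$ and $kx_n=O(v)$. Consider the event that exactly $k$ observations satisfy $\pm\xi>x_n$ and all the others lie in $G$. Its probability is at least
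\[
(n/k)^k(u^2e^{-\lambda x_n})^kP(G)^n\ge e^{-O(v)}.
\]
Conditionally on this event, $S\to0$ in probability. Indeed, the $k$ exceptional observations contribute $O(k/v)$, while $E[\phi\mid G]=o(u)$ and $E[|\phi|^2\mid G]=O(1)$. It remains to remove the event $|N|>1$ and use \eqref{decomp}.
\end{proof}

Lemma \ref{cost}, with $z=0$ and $\lambda$ arbitrarily large, shows that $\cT_\infty$ is sufficient. If $\cT_\infty$ fails, Lemma \ref{nec} applies with the minus sign to some local sequence and some bounded $t_n$. This proves necessity. The statement about all scales follows from Proposition \ref{compare}(a). \qed

\subsection{Proof of part (b)}

Following \cite{IH}, we estimate increments of a root of the likelihood ratio. The use of an exponentially fine net is taken from \cite{E26}. The factor $e^{vz^TS}$ in the next lemma will be needed for the exact constants.

\begin{lemma}\label{incr}
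Assume $\cH$, and let \eqref{kol} hold locally. For bounded $z$ and $t$,
\[
\EE\bigl[e^{vz^TS}\min(1,|\log Z(t)|^m)\bigr]\le e^{v|z|^2/2+o(v)}|t|^\beta.
\]
If \eqref{kol} holds on $\Theta$, the bound with $z=0$ is uniform over all $\theta_n\in\Theta$.
\end{lemma}

\begin{proof}
Let $\tilde P$ have density $w=e^{uz^T\phi}/Ee^{uz^T\phi}$ with respect to $P$. Then $w\le C$ and $E(w-1)^2\le Cu^2$. We have $|\xi1_G|\le C|\eta|$, $|\xi1_G-2\eta|\le C\eta^2$ and, by $\cH$, $E\eta^2+|E\eta|\le Cu^2|t|^2$. Therefore
\[
\tilde E(\xi1_G)^2\le Cu^2|t|^2,\qquad |\tilde E\xi1_G|\le Cu^2|t|.
\]
Apply Rosenthal's inequality to $\sum_i(\xi1_G)(X_i)$. The expectation of $\min(1,|\log Z(t)|^m)$ under $\tilde P^n$ is at most
\[
n\tilde P(G^c)+C\bigl(n\tilde E|\xi1_G|^m+(v|t|^2)^{m/2}+(v|t|)^m\bigr)\le e^{o(v)}|t|^\beta.
\]
Now use \eqref{mgf}. For $z=0$ we have $w=1$, and closeness of $\theta_n$ to $\theta_0$ is not used.
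\end{proof}

Since $|a^{1/m}-b^{1/m}|^m\le\max(a,b)\min(1,|\log(a/b)|^m)$, for every event $A$
\begin{equation}\label{root}
\EE\bigl[|Z^{1/m}(t)-Z^{1/m}(s)|^m;A\bigr]\le(\EE_t+\EE_s)\bigl[\min(1,|\log(\mathbf f_s/\mathbf f_t)|^m);A\bigr].
\end{equation}
By Lemma \ref{incr}, the right side is at most $e^{o(v)}|t-s|^\beta$ for bounded $s,t$. Under the global condition $\cK_\beta$, only $|t-s|$ has to be bounded.

The next lemma is Kolmogorov's chaining argument.

\begin{lemma}\label{chain}
Let $Y$ be a continuous process on a bounded set $U\subset\R^d$, with $\EE|Y(t)-Y(s)|^m\le M|t-s|^\beta$ and $\beta>d$. Let $0<\rho\le1$. There are a set $\mathcal N\subset U$ of at most $C\rho^{-d}$ points and a random variable $\Gamma$ with $\EE\Gamma^m\le CM\rho^{\beta-d}$ such that every $t\in U$ has a point $s\in\mathcal N$ with $|t-s|\le\rho$ and $|Y(t)-Y(s)|\le\Gamma$. The constant depends only on $d,m,\beta$ and a bound for the diameter of $U$.
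\end{lemma}

\begin{proof}
Let $\mathcal N_j$ be a maximal $2^{-j}\rho$-separated subset of $U$. Let $\Gamma_j$ be the maximum of $|Y(t)-Y(s)|$ over $s\in\mathcal N_j$, $t\in\mathcal N_{j+1}$ with $|t-s|\le2^{1-j}\rho$. There are at most $C(2^j/\rho)^d$ such pairs, so $\EE\Gamma_j^m\le CM(2^{-j}\rho)^{\beta-d}$. Take $\mathcal N=\mathcal N_0$ and $\Gamma=\sum_{j\ge0}\Gamma_j$.
\end{proof}

Necessity in Theorem \ref{lan}(b) follows from part (a). For sufficiency, fix $L>0$ and $0<\delta<1$, and choose $K$ with $\PP(|S|>K)\le e^{-Lv}$. Apply Lemma \ref{chain} to $Z^{1/m}$ on $\{|t|\le C\}$, with $\rho=e^{-L_1v}$.

The net has $e^{O(v)}$ points, so $\max_{\mathcal N}|\Delta|$ is negligible by part (a). If this maximum is at most $\delta$ and $|S|\le K$, then $Z\ge e^{-C_1v}$ on $\mathcal N$, where $C_1$ does not depend on $L_1$. For large $L_1$,
\[
\PP(\Gamma>\tfrac12e^{-C_1v/m})\le e^{v(C_1-L_1(\beta-d)+o(1))}\le e^{-Lv}.
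\]
Outside the three exceptional events, each $Z(t)$ is within a factor $2^m$ of its value at a point of the net at distance at most $\rho$. Hence $\sup_{|t|\le C}|\Delta(t)|\le2\delta$. \qed

\section{Proofs of Theorems \ref{mle} and \ref{mler}}

We first exclude distant values of the parameter, by the method of \cite[Ch.~1]{IH}.

\begin{lemma}\label{far}
Assume $\cH$. There are $c,K_0>0$ with the following property. If $U$ is the part of the domain of $t$ lying in a unit cube at distance $j\ge K_0$ from the origin, then, uniformly in the cube,
\[
\PP\Bigl(\int_UZ\,dt>e^{-cvj^2}\Bigr)\le e^{-cvj^2}.
\]
Under $\cK_\beta$ with $\beta>d$, the same bound holds for $\sup_UZ$.
\end{lemma}

\begin{proof}
By \eqref{dqm}, $\cH$ and the boundedness of $\Theta$, we have $H(\theta_0,\theta)\ge c|\theta-\theta_0|$ on $\Theta$. Hence $\EE Z^{1/2}(t)\le e^{-c_0v|t|^2}$ for $|t|\ge K_0$. Take $\rho=e^{-c_0vj^2/(2d)}$ and a $\rho$-net $\mathcal N\subset U$ with at most $C\rho^{-d}$ points. Then $\EE\max_{\mathcal N}Z^{1/2}\le Ce^{-c_0vj^2/2}$.

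Condition $\cH$ gives $\EE|Z(t)-Z(s)|\le C\sqrt v\,|t-s|$. So $\int_UZ\,dt$ exceeds $\max_{\mathcal N}Z$ by at most a nonnegative variable with mean $O(\sqrt v\rho)$. Under $\cK_\beta$, Lemma \ref{chain} gives $\sup_UZ^{1/m}\le\max_{\mathcal N}Z^{1/m}+\Gamma$ with $\EE\Gamma^m\le e^{o(v)}\rho^{\beta-d}$. Both claims follow from Markov's inequality if $c$ is small.
\end{proof}

Sum over the cubes of the integer lattice. Under $\cH$ and $\cK_\beta$, for every $L$ and all large $K$,
\begin{equation}\label{FK}
\PP(F_K)\ge1-e^{-Lv},\qquad F_K=\Bigl\{\sup_{|t|>K}Z(t)<1\Bigr\}.
\end{equation}
On $F_K$ the maximum of the likelihood is attained, and $|\hat t|\le K$.

\subsection{Proof of Theorem \ref{mle}}

(a) Suppose that $F_K$ occurs, $|S|\le K$ and $\sup_{|t|\le K}|\Delta(t)|\le\delta$. By \eqref{square} and $Z(\hat t)\ge Z(S)$,
\[
|\hat t-S|^2\le4\delta,\qquad |v^{-1}\log Z(\hat t)-\tfrac12|S|^2|\le\delta.
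\]
Theorem \ref{lan}(b) and \eqref{FK} now show that the variables \eqref{three} are negligible. So $\hat t$ satisfies the same large deviation principle as $S$. The infima of $|x|^2$ over $\Omega$ and over its closure coincide, which gives \eqref{mdp}.

(b) Sufficiency follows from (a) and Proposition \ref{compare}(a). For necessity, let $t$ be bounded. On $F_K\cap\{|S|\le1\}$, the second variable in \eqref{three} is at least $\Delta(t)-C$, where $C$ does not depend on $K$. By Lemma \ref{nec} with the plus sign, its negligibility implies
\[
P_\theta(\xi_{\theta,\theta'}>x)\le u^2e^{-\lambda x}
\]
in the range of \eqref{tail}, for every $\lambda$ and every scale. The diagonal argument in the proof of Proposition \ref{compare}(a) extends this to all $x\ge1$ and all $\theta,\theta'\in B(\theta_0,u)$, $u<u_0(\lambda)$. For $\lambda>2$, absolute continuity then gives
\[
P_{\theta'}(\xi_{\theta',\theta}<-x)=E_\theta[e^{\xi_{\theta,\theta'}};\xi_{\theta,\theta'}>x]\le2u^2e^{-(\lambda-1)x}.
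\]
Integration gives \eqref{renyi} below for all exponents, which is $\cR_\infty$. \qed

\subsection{Proof of Theorem \ref{mler}}\label{local}

The constants $\kappa_{ML}$ and $\kappa_B$ are continuous in $r$. After decreasing $r$ slightly, we may assume that Lemma \ref{cost} holds with $\lambda=r-1$.

We localize both the estimator and the score. Fix $K$, points $x,z$ with $|x|,|z|\le K$, and $0<\delta<1$. Put
\begin{gather*}
U=B(x,\delta),\qquad V=B(z,\delta),\qquad A=\{S\in V\},\\
a=\tfrac12|z|^2,\qquad b=\tfrac12|x-z|^2.
\end{gather*}
Write $Y\preceq Y'$ if $Y\le e^{C\delta v}Y'$ for large $n$, where $C$ does not depend on $\delta,x,z$.

We have $1_A\preceq e^{vz^TS-2va}$. Use \eqref{mgf}, Lemma \ref{incr} and \eqref{root}, with the origin at $0$ or at points of $U$. For $t,t'\in U$ we obtain
\begin{gather}
\PP(A)\preceq e^{-va},\qquad \EE[Z(t);A]\preceq e^{-vb},\label{b0}\\
\EE\bigl[|Z^{1/m}(t)-Z^{1/m}(t')|^m;A\bigr]\preceq e^{-vb}|t-t'|^\beta.\label{b1}
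\end{gather}
Let $s\in V$, and let $L$ range over a bounded set. If $A$ occurs and $Z(s)\le e^{Lv}$, then $\Delta(s)\le L-a+C\delta$. Lemma \ref{cost} with $y=\max(0,a-L-C\delta)$ gives
\begin{equation}\label{b2}
\PP(A,\ Z(s)\le e^{Lv})\preceq e^{-v(ra-\lambda L)}.
\end{equation}
The same bound, with the origin at $t\in U$ and $L=2\delta$, gives
\begin{equation}\label{b3}
\EE\bigl[Z(t);A,\ Z(s)\le e^{2\delta v}Z(t)\bigr]\preceq e^{-vrb}.
\end{equation}
Of these estimates, only \eqref{b1} uses $\cK_\beta$.

Let $\mathcal E=A\cap F_K\cap\{\hat t\in U\}$. We claim that
\begin{equation}\label{b4}
\PP(\mathcal E,\ Z(\hat t)\ge e^{Lv})\preceq e^{-v(L+qb)}.
\end{equation}
Apply Lemma \ref{chain} to $Z^{1/m}1_A$ on $U$, with $\rho=e^{-v\lambda b/\beta}$. By \eqref{b1},
\[
\PP(\Gamma>\tfrac12e^{Lv/m})\preceq e^{-v(L+b)}\rho^{\beta-d}=e^{-v(L+qb)}.
\]
On the rest of the event in \eqref{b4}, some $t\in\mathcal N$ satisfies
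\[
Z(t)\ge2^{-m}Z(\hat t)\ge2^{-m}\max(e^{Lv},Z(z)).
\]
By \eqref{b3} and the union bound, the probability of this is $\preceq\rho^{-d}e^{-v(L+rb)}=e^{-v(L+qb)}$. This proves \eqref{b4}.

On $\mathcal E$ we have $Z(\hat t)\ge1$. So \eqref{b4} with $L=0$ gives $\PP(\mathcal E)\preceq e^{-vqb}$. Next take $L=a-qb/r$, and use \eqref{b2} with $s=z$ when $Z(\hat t)<e^{Lv}$. This gives $\PP(\mathcal E)\preceq e^{-v(a+\lambda qb/r)}$.

Projection of $z$ onto the segment $[0,x]$ increases neither $a$ nor $b$. Hence
\begin{equation}\label{minML}
\min_z\max(qb,\ a+\lambda qb/r)=\tfrac12\kappa_{ML}|x|^2.
\end{equation}
Choose $K$ so large that $\PP(F_K^c)+\PP(|S|>K)\le e^{-vy^2}$. Cover $\{y\le|t|\le K\}$ by finitely many balls $U$, and $\{|s|\le K\}$ by finitely many balls $V$, with centres in these sets. Sum the bounds and let $\delta\to0$. \qed

\section{Proofs of Theorems \ref{bayes} and \ref{bayesr}}

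Put $W=\int Z(t)\pi(\theta_n+ut)\,dt$. The prior density is bounded below on bounded sets of $t$. By Markov's inequality, for any ball of radius $\rho$ in such a set,
\begin{equation}\label{half}
Z\le CW\rho^{-d}\quad\text{on at least half of the ball.}
\end{equation}
For fixed $z$ and real $L$, it follows that
\begin{equation}\label{denom}
\EE[e^{vz^TS};W\le e^{Lv}]\le\exp\{v(\tfrac12|z|^2+2L/d+o(1))\}.
\end{equation}
For $L\ge0$ this is a consequence of \eqref{mgf}. For $L<0$ take $\rho=C_1e^{Lv/d}$ with $C_1$ large. If $W\le e^{Lv}$, then $Z\le e^{-1}$ on half of $B(0,\rho)$. So $1(W\le e^{Lv})$ is at most twice the average of $\min(1,|\log Z|^2)$ over this ball. Lemma \ref{incr} with $m=\beta=2$ gives \eqref{denom}.

Lemma \ref{far} and \eqref{denom} with $z=0$ show that, for all $L,p>0$ and all large $K$,
\begin{equation}\label{tight}
\PP\Bigl(\int_{|t|>K}|t|^p\,dQ>e^{-Lv}\Bigr)\le e^{-Lv}.
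\end{equation}
So far we have used only \eqref{dqm} and $\cH$.

\subsection{Proof of Theorem \ref{bayes}}

Assume $\cT_\infty$. Let $U=B(0,K+1)$ and $\varepsilon>0$. By Theorem \ref{lan}(a), applied with the origin at $0$ and at $t$, the expectations of
\[
\int_U1(|\Delta(t)|>\varepsilon)\,dt\qquad\text{and}\qquad\int_UZ(t)1(\Delta(t)>\varepsilon)\,dt
\]
are superexponentially small. So both integrals are at most $e^{-v}$ outside an event of superexponentially small probability. If also $|S|\le K$, then \eqref{square} gives, for $0\le\delta\le1$,
\[
W\ge c\,e^{v(|S|^2/2-2\varepsilon)},\qquad
\int_{U\setminus B(S,\delta)}Z\,dt\le Ce^{v(|S|^2/2-\delta^2/2+\varepsilon)}.
\]

Take first $\delta=0$. With \eqref{tight}, these bounds show that $v^{-1}\log W-|S|^2/2$ is negligible. For bounded $t$,
\[
v^{-1}\log\pi_n(t)+\tfrac12|t-S|^2=\Delta(t)-\bigl(v^{-1}\log W-\tfrac12|S|^2\bigr)+O(1/v).
\]
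This proves sufficiency in (b). For necessity, subtract the same identity at $t=0$ and apply Theorem \ref{lan}(a).

Now take $\delta>0$ and $\varepsilon=\delta^2/12$. With \eqref{tight}, we find that
\begin{equation}\label{conc}
\int_{|t-S|\ge\delta}(1+|t-S|)^p\,dQ\quad\text{is negligible for all }\delta,p>0.
\end{equation}
The large deviation principle for $S$ then gives the assertion about $Q(\Omega)$.

By \eqref{loss} and \eqref{conc}, the posterior risk of the point $S$ is at most $l(\delta u)(1+N_1)$. The risk of any point $t$ with $\|t-S\|>3\delta$ is at least $l(2\delta u)(1-N_2)$. Here $N_1$ and $N_2$ are negligible and do not depend on $t$. The point $S$ lies in the domain of $t$ outside an event of superexponentially small probability. Since $l(2\delta u)\ge(1+c)l(\delta u)$, the difference $\tilde t-S$ is negligible. This gives \eqref{mdp} for $\tilde t$. The last assertion of (a) follows from \eqref{square} and Theorem \ref{lan}(b). \qed

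\subsection{Proof of Theorem \ref{bayesr}}

We use the notation of Section \ref{local}, now with $\mathcal E=A\cap\{Q(U)\ge e^{-\delta v}\}$. Apply \eqref{half} to $V$ and average \eqref{b2} over $s\in V$. Together with \eqref{denom}, this gives
\begin{equation}\label{small}
\PP(A,\ W\le e^{Lv})\preceq\exp\{-v\max(ra-\lambda L,\ a-2L/d)\}.
\end{equation}

On $\mathcal E$, the points $t\in U$ with $Z(t)\ge ce^{-\delta v}W$ carry posterior mass at least $\frac12e^{-\delta v}$, if $c$ is small. For each such $t$, \eqref{half} gives $Z(s)\le e^{2\delta v}Z(t)$ on half of $V$. So on $\mathcal E\cap\{W>e^{Lv}\}$,
\[
\int_U\int_VZ(t)\,1\bigl(Z(s)\le e^{2\delta v}Z(t)\bigr)\,ds\,dt\ge c(\delta)e^{(L-\delta)v}.
\]
Markov's inequality and \eqref{b3} yield
\begin{equation}\label{large}
\PP(\mathcal E,\ W>e^{Lv})\preceq e^{-v(L+rb)}.
\end{equation}

Add \eqref{small} and \eqref{large}, first with $L=a-b$ and then with $L=d(a-rb)/(d+2)$. We obtain
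\[
\PP(\mathcal E)\preceq\exp\Bigl\{-v\max\Bigl(a+\lambda b,\ \frac{da+2rb}{d+2}\Bigr)\Bigr\}.
\]
As in \eqref{minML},
\begin{equation}\label{minB}
\min_z\max\Bigl(a+\lambda b,\ \frac{da+2rb}{d+2}\Bigr)=\tfrac12\kappa_B|x|^2.
\end{equation}
Use the same finite coverings as before, and \eqref{tight}. Outside an event of probability $\preceq e^{-v\kappa_By^2/2}$, the integral $\int_{|t|\ge y}(1+|t|)\,dQ$ is $o(1)$. Then $Q(|t|\ge y)\le c$ and $|\bar t|\le y+o(1)$. Let $\delta\to0$. For the posterior mean, apply the result with $y'<y$ and let $y'\to y$. \qed

\section{Proof of Theorem \ref{sharp}}

The experiments will contain rare observations whose likelihood has narrow peaks. One such observation can move the estimator away from $S$.

\subsection{Construction of the experiments}

Let $\lambda=r-1$ and
\[
\Phi_r(y,y')=y^r(y')^{1-r}-ry+(r-1)y'\ge0.
\]
Then $\int\Phi_r(f_\theta,f_{\theta'})\,d\nu=e^{\lambda D_r(\theta,\theta')}-1$.

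For $\tau\in\Theta$, $0<\rho\le1$ and $\alpha,\gamma>0$, a \emph{peak} with centre $\tau$ is the function
\[
\sigma(\theta)=\rho^\gamma(\rho/D)^\alpha,\qquad D=D(\theta)=(\rho^2+|\theta-\tau|^2)^{1/2}.
\]

\begin{lemma}\label{peak}
Let $2\le\beta\le\gamma$ and $\lambda\alpha\le\gamma$. Put $\mu=(\rho/D(\theta))^\gamma$. For $\theta,\theta'\in\Theta$,
\[
\sigma(\theta)\bigl(1+|\nabla\log\sigma(\theta)|^\beta\bigr)\le C\mu,\qquad
\Phi_r(\sigma(\theta),\sigma(\theta'))\le C\mu|\theta-\theta'|^2.
\]
The constants depend only on $\gamma$, on an upper bound for $\alpha$ and, in the second inequality, on $r$.
\end{lemma}

\begin{proof}
We have $\sup\sigma\le\rho^\gamma=\mu D^\gamma$, $D\le3$ and $|\nabla\log\sigma|\le\alpha/D$. This gives the first inequality. Let $s=|\theta-\theta'|$. If $s\le D/2$, then $\Phi_r\le C\sigma(\theta)(s/D)^2\le C\mu s^2$. Otherwise $D(\theta')\le3s$, and
\[
\Phi_r\le\rho^\gamma(3s/D)^{\lambda\alpha}+\lambda\rho^\gamma\le r\mu(3s)^\gamma\le C\mu s^2.\qedhere
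\]
\end{proof}

Put $(\beta_0,\beta_1)=(\beta,\beta)$ for part (a), and $(\beta_0,\beta_1)=(2,d+1)$ for part (b). A \emph{design} $\omega$ is a collection of positive rationals $(w_i,h_i,g_i)$, $i=0,1$, with
\[
h_i\ge\max(\beta_iw_i,\ \lambda g_i).
\]
These numbers govern the width, height and depth of two peaks. For $k\in\mathbb N$ put $\rho_i=e^{-w_ik}$ and
\begin{gather*}
\sigma_i(\theta)=e^{-h_ik}(1+|\theta|^2/\rho_i^2)^{-g_i/(2w_i)},\\
p_\tau(\theta)=\rho_1^d\sigma_0(\theta)+\sigma_1(\theta-\tau),\qquad \tau\in\rho_1\mathbb Z^d\cap\Theta.
\end{gather*}
Lemma \ref{peak} applies to both peaks, with $\gamma=h_i/w_i$ and $\alpha=g_i/w_i$.

There are $O(\rho_1^{-d})$ points $\tau$, and $\mu\le1$ for the first peak. For the second peak $\gamma>d$, so the sum of $\mu$ over $\tau$ is bounded. The functions $\Phi_r$ and $(y,\dot y)\mapsto|\dot y|^{\beta_0}y^{1-\beta_0}$ are convex and homogeneous of degree one, hence subadditive. Therefore, uniformly in $k$,
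\begin{equation}\label{block}
\sum_\tau p_\tau\bigl(1+|\nabla\log p_\tau|^{\beta_0}\bigr)\le C_\omega,\qquad
\sum_\tau\Phi_r(p_\tau(\theta),p_\tau(\theta'))\le C_\omega|\theta-\theta'|^2.
\end{equation}

The \emph{block} $(\omega,k)$ is the finite experiment in which $\tau$ has probability $\varepsilon_\omega p_\tau(\theta)$ and one additional point has the remaining probability. For small $\varepsilon_\omega$, the remaining probability is at least $1/2$ and its gradient has length at most $1$. Decreasing $\varepsilon_\omega$ if necessary, we obtain \eqref{block} for the whole block with a constant independent of $\omega$ and $k$.

An observation is now defined as follows. With probability $1/2$ it is a normal vector with mean $\theta$ and identity covariance. With probability $c_\omega k^{-2}$ it consists of the label $(\omega,k)$ and an outcome of that block. Here $c_\omega>0$ and $\sum_{\omega,k}c_\omega k^{-2}=1/2$.

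Averaging over the labels gives
\[
D_r(\theta,\theta')\le C|\theta-\theta'|^2,\qquad \sup_\theta E_\theta|\nabla\log f_\theta|^{\beta_0}<\infty.
\]
The Fisher information is a uniformly convergent series of continuous functions. Continuous information and continuously differentiable root densities imply \eqref{dqm} \cite[Lemma 7.6]{vdV}. The normal component gives nonsingularity and identifiability, and $H^2\le D_r$. So $\cH$ holds. By Proposition \ref{compare}, $\cT_r$ and $\cK_{\beta_0}$ hold at every scale. The upper bounds in (a) and (b) follow from Theorems \ref{mler} and \ref{bayesr}.

\subsection{Lower bounds in parts (a) and (b)}

Since $v/\log n\to\infty$, we have $u=e^{-o(v)}$. Fix $x\in\Omega\setminus\{0\}$, and let $z$ attain the minimum in \eqref{minML} or \eqref{minB}, respectively. We use the notation of Section \ref{local}, but form $S,Z,\Delta$ and $A$ from the first $n-1$ observations. The estimators and $Q$ refer to the whole sample.

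We first choose a design, as specified below. Then we choose $K>|x|+1$ so large that the exceptional probability in \eqref{FK} or \eqref{tight}, for the whole sample, is at most $e^{-v(a+h_0+1)}$. Finally we choose $\delta$ small.

Take $k=\lfloor v\rfloor$. Consider the outcomes $\tau$ of the block $(\omega,k)$ whose coordinate $t_\tau=u^{-1}I^{1/2}\tau$ lies in $B(x,\delta)$. There are at least $\rho_1^{-d}e^{-o(v)}$ of them, and each has probability at least $\rho_1^de^{-h_0v-o(v)}$. If $X_n$ is the outcome $\tau$, the likelihood is proportional to $Zp_\tau$, where we regard $p_\tau$ as a function of $t$.

For each such $\tau$ we shall find an event $A_\tau\subset A$, determined by the first $n-1$ observations, with $\PP(A_\tau)\ge e^{-va-o(v)}$ uniformly in $\tau$. The disjoint events $A_\tau\cap\{X_n=\tau\}$ then have total probability at least
\begin{equation}\label{total}
e^{-v(a+h_0)-o(v)}.
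\end{equation}
Removing the exceptional event does not change this bound.

\emph{Part (a).} Take rationals
\[
h_0>\max(qb-a,\ \lambda qb/r),\qquad qb/r<g_0<h_0/\lambda,
\]
and a small $w_0$. Then $qb<h_0+\min(g_0,a)$. Take an admissible triple $(w_1,h_1,g_1)$ close to $(\lambda b/\beta,\lambda b,b)$, with $g_1>b$. The number $b+h_1-dw_1$ is then close to $qb$, so
\[
b+h_1<M:=\min(h_1+g_1,\ dw_1+h_0+g_0,\ dw_1+h_0+a).
\]

By \eqref{b0}, \eqref{b1} and Lemma \ref{chain} with $\rho=1$,
\[
\EE\Bigl[\sup_{B(x',\delta)}Z;A\Bigr]\preceq e^{-v|x'-z|^2/2},\qquad |x'|\le K.
\]
Use a finite covering and Markov's inequality. On $A$, outside an event of probability at most $e^{-v(a+\delta)}$,
\[
Z(t)\preceq e^{v(a-|t-z|^2/2)}\quad\text{for all }|t|\le K.
\]
Let $A_\tau$ be the part of $A$ on which this holds and $|\Delta(t_\tau)|\le\delta$. By \eqref{lower}, it has the required probability.

On $A_\tau$ we have $Zp_\tau\succeq e^{v(a-b-h_1)}$ at $t_\tau$. For $|t|\le K$ with $|t-t_\tau|>\delta$, we have $Zp_\tau\preceq e^{v(a-M)}$. The three terms of $M$ come, in order, from the second peak, from the first peak for $|t|>\delta$, and from the first peak for $|t|\le\delta$. For small $\delta$, it follows that $\hat t\in B(x,2\delta)\subset\Omega$ with probability at least \eqref{total}. By \eqref{minML}, $a+h_0$ can be taken arbitrarily close to $\kappa_{ML}|x|^2/2$. This proves (a).

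\emph{Part (b).} Take rationals
\[
h_0>\max\Bigl(\lambda b,\ \frac{2(rb-a)}{d+2}\Bigr),\qquad b<g_0<h_0/\lambda,\qquad w_0=h_0/2.
\]
Then $rb<h_0+\min(g_0,dw_0+a)$. Take an admissible triple $(w_1,h_1,g_1)$ close to $(0,\lambda b,b)$, with $g_1>b+dw_1$. Then
\[
b+h_1+dw_1<M:=\min(h_1+g_1,\ h_0+g_0,\ h_0+dw_0+a).
\]

Integration in polar coordinates gives
\[
\int_{|t|\le\delta}\sigma_0\,dt\le e^{-v(h_0+\min(dw_0,g_0))+o(v)}.
\]
Let $J_\tau$ be the integral of $Zp_\tau$ over $\{|t|\le K,\ |t-t_\tau|>\delta\}$. By \eqref{b0}, $\EE[Z(t);A]\preceq e^{-v|t-z|^2/2}$ for $|t|\le K$. Hence $\EE[J_\tau;A]\preceq e^{-vM}$. So $J_\tau\preceq e^{v(a-M)}$ on $A$, outside an event of probability at most $e^{-v(a+\delta)}$.

Let $\chi$ be the proportion of points $t\in B(t_\tau,\rho_1)$ with $|\Delta(t)|\le\delta$. By \eqref{lower}, $\EE[\chi;A]\ge e^{-va-o(v)}$. By \eqref{b0}, $\PP(A)\le e^{-va+C\delta v}$. Since $\chi\le1$,
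\[
\PP\bigl(A,\ \chi\ge e^{-(C+1)\delta v}\bigr)\ge e^{-va-o(v)}.
\]
Let $A_\tau$ be the part of this event on which the bound for $J_\tau$ holds. On $A_\tau$,
\[
\int_{B(t_\tau,\rho_1)}Zp_\tau\,dt\succeq e^{v(a-b-h_1-dw_1)}.
\]
For small $\delta$, this is exponentially larger than $J_\tau$. So with probability at least \eqref{total}, we have $Q(B(x,2\delta))=1-o(1)$ and $\bar t\in B(x,3\delta)\subset\Omega$. By \eqref{minB}, $a+h_0$ can be taken arbitrarily close to $\kappa_B|x|^2/2$. This proves (b).

\subsection{Proof of part (c)}

We use one block for each $k$. Put $\rho=e^{-k^2}$. For $\tau\in\rho\mathbb Z^d\cap\Theta$, let $p_\tau$ be the peak with centre $\tau$, $\gamma=d$ and $\alpha=1/k$. The sum of $\mu$ over $\tau$ is now $O(k^2)$, so we replace $\varepsilon_\omega$ by $ck^{-2}$. The rest of the construction is unchanged.

The moment of order $d$ of the score is bounded, which gives $\cK_d$. For each finite $r$, Lemma \ref{peak} applies to all but finitely many blocks. The remaining blocks are smooth and positive on the closure of $\Theta$. Hence $\cR_\infty$ holds.

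Take $k=\lfloor v\rfloor$. The outcomes $\tau$ with $u/2\le|\tau|\le u$ have total probability at least $e^{-v-o(v)}$. For each of them, $\log(p_\tau(\tau)/p_\tau(0))\ge v-o(v)$. By Theorem \ref{lan}(a), the remainder at $t_\tau$ formed from the first $n-1$ observations tends to zero in probability, uniformly in $\tau$. Thus, for the whole sample and a suitable $C$,
\[
\PP\Bigl(\sup_{|t|\le C}\Delta(t)\ge\tfrac12\Bigr)\ge e^{-v-o(v)}.
\]
This proves (c). \qed

\section{Proof of Proposition \ref{compare}}

Write $\xi=\xi_{\theta,\theta'}$, $h=\theta'-\theta$ and $\psi_\theta=f_\theta^{1/2}$. Of the preceding results, only Lemma \ref{expand} and its proof are used here.

(a) Where $f_{\theta'}\ge f_\theta/e$, we have $\Phi_p(f_\theta,f_{\theta'})\le C(\psi_\theta-\psi_{\theta'})^2$. Elsewhere $\Phi_p(f_\theta,f_{\theta'})\asymp f_\theta e^{-(p-1)\xi}$. Comparisons of this kind appear in \cite{Kaji,WS}. By \eqref{dqm}, condition $\cR_r$ is therefore equivalent to
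\begin{equation}\label{renyi}
\sup_{\theta,\theta'\in B(\theta_0,u)}E_\theta[e^{-\lambda\xi};\xi<-1]=O(u^2)\quad\text{for all }0<\lambda<r-1.
\end{equation}

Assume \eqref{renyi} and let $\lambda<\lambda'<r-1$. By Markov's inequality and Lemma \ref{expand}, on $\Theta_n(C)$ and for all $x\ge1$,
\[
P_\theta(\xi<-x)\le u_n^2\min\bigl(o(1),C_1e^{-\lambda'x}\bigr)\le u_n^2e^{-\lambda x}.
\]

Conversely, let $\cT_r$ hold at every scale, and fix $0<\lambda<r-1$. We claim that for small $u$, the bound $P_\theta(\xi<-x)\le u^2e^{-\lambda x}$ holds for all $\theta,\theta'\in B(\theta_0,u)$ and all $x\ge1$. Otherwise it is violated for some $u^{(k)}\downarrow0$ and $x_k\ge1$. Choose increasing $n_k$ with $n_k(u^{(k)})^2\ge\max(k,x_k)$, and put $u_n=u^{(k)}$ for $n_k\le n<n_{k+1}$. This is a scale at which $\cT_r$ fails. The claim follows, and integration gives \eqref{renyi}.

(b) Under B1 or B2, for $x\ge\varepsilon$,
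\begin{equation}\label{B}
P_\theta(\xi<-x)=E_{\theta'}[e^{\xi_{\theta',\theta}};\xi_{\theta',\theta}>x]\le Ce^{-(\gamma_n-1)x}.
\end{equation}
Bounded values of $x\ge1$ are covered by Lemma \ref{expand}. Under B2 and for $x\ge4/c$, the right side of \eqref{B} is at most $Cu_n^2e^{-(\gamma_n/2-1)x}$. This gives $\cT_\infty$.

Under C1, truncate $\frac12(\theta-\theta_0)^T\varphi$ at the level $1/20$. For $\theta\in\Theta_n(C)$ we obtain
\[
\psi_\theta=\psi_{\theta_0}(1+y_\theta)+w_\theta,\qquad |y_\theta|\le1/20,\qquad \|w_\theta\|_2^2=O(u_n^{2+\gamma}).
\]
Hence $\psi_{\theta'}\ge0.9\,\psi_\theta-|w_\theta|-|w_{\theta'}|$. On $\{\xi<-1\}$ this forces $\psi_\theta\le4(|w_\theta|+|w_{\theta'}|)$. So $P_\theta(\xi<-1)=O(u_n^{2+\gamma})$. A weighted geometric mean of this bound and \eqref{B} gives, for $x\ge\max(1,\varepsilon)$,
\[
P_\theta(\xi<-x)\le Cu_n^2\exp\Bigl\{-\frac{\gamma(\gamma_n-1)}{2+\gamma}\,x\Bigr\}.
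\]
Again $\cT_\infty$ follows.

(c) Under D, integrate $\nabla f_\theta^{1/\beta}$ along a segment. This gives
\[
E_\theta\min(1,|\xi|^\beta)\le C\int|f_\theta^{1/\beta}-f_{\theta'}^{1/\beta}|^\beta d\nu\le C|h|^\beta.
\]
Since $n|h|^\beta\le v_n(|h|/u_n)^\beta$, condition $\cK_\beta$ holds.

Under E take $m=\max(\beta_1,\beta)$. By \eqref{phi}, $E_\theta|\varphi_n|^\beta\le Cu_n^{2-\beta}$ on $\Theta_n(C)$. Therefore
\[
nE_\theta\min(1,|\xi|^m)\le Cn\bigl(E_\theta|\xi-h^T\varphi_n|^{\beta_1}+E_\theta|h^T\varphi_n|^\beta\bigr)\le Cv_n(|h|/u_n)^\beta.
\]
So $\cK_\beta$ holds locally, the densities being continuous in $\theta$ as in \cite{E26}. \qed

\end{document}
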